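# On the Exact Regularization Limit of Linear Dispatch Rules in Electricity Market Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how gently a real-time electricity market can react to bids and remain stable. We use the model of You, Jiang, Yeung, Gayme and Mallada, which couples locational price dynamics, linearized swing dynamics and price-taking generators. For quadratic costs of curvature at least $c$, their regularized market stabilizes misaligned price bidding when the regularization coefficient satisfies $\rho<4c$. Dispatch then responds to bids with instantaneous gain $1/\rho$. We determine how far this threshold can be raised by linear time-invariant dispatch rules that have integral action, keep $n$ states per generator, and are driven by the gap between local price and bid. If stability is required on every network and at every bidding speed, the threshold is $4cn^2$. Above it, every such rule is unstable on some two-bus network with quadratic costs. Below it, an explicit rule converges globally to the economic dispatch under line limits, for all differentiable $c$-strongly convex costs and every mixture of aligned and misaligned price bidders.

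**Index Terms**—market dynamics, economic dispatch, robust stability, positive real functions, fundamental limits.

## I. Introduction

A market that clears every few seconds is part of the control system of the grid. Its dispatch moves the frequency, the frequency moves prices, and prices move bids. The operator must keep this loop stable without knowing the generators' costs or how quickly they revise their bids. It would also like a small change in a bid to cause only a small immediate change in generation. We show that these goals conflict, and we quantify the conflict for a class of linear dispatch rules.

The coupling of markets with swing dynamics was first studied by Alvarado et al. [2]. Later designs derived prices from the Lagrangian of economic dispatch, for quantity bids [3], [4] and for price bids [5]. You et al. [1] explained their success through an alignment between bidders and planner. They also found a natural misaligned strategy, in which a generator compares its dispatch with the output it wants at the clearing price. This strategy can destabilize the loop. Their remedy adds one virtual dispatch variable per generator, tied to the real dispatch by a penalty with coefficient $\rho$. For quadratic costs with curvatures $c_j$, it works on every network and for all time constants if $\rho<4\min_j c_j$ [1, Thm. 5].

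This condition has a cost. Dispatch responds to a bid with instantaneous gain $1/\rho$, so flat costs call for an aggressive market. The simulations in [1] also show stronger oscillations for small $\rho$. A richer dispatch rule might avoid the restriction. Indeed, the integrators of primal-dual dynamics can be replaced by passive filters [8], and Yamashita et al. [9] obtain convergence with phase-lead filters that have no instantaneous gain at all. These results concern standard primal-dual interconnections, however, as do recent studies of regularized saddle flows [7] and frequency-based pricing [6]. For the misaligned strategy, we know of no published improvement on $4c$ and no lower bound on the required gain.

*Contributions of this work:* We keep the pricing laws of [1] and allow any linear dispatch rule with integral action that has $n$ states per generator and is driven by the local price–bid gap. As in [1], one rule must work for all networks and all bidding speeds.

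We first prove that such a rule needs instantaneous gain at least $1/(4cn^2)$. In particular, the constant $4$ in [1] is sharp, and no rule in this class serves all $c>0$. The proof confines the Nyquist curve of the inverse rule to a region bounded by a parabola. It then solves an extremal problem for rational functions of degree $n$.

We next show that every gain above this bound is achievable. The design uses $n$ virtual dispatch variables, with penalties in the proportions $1:3:\dots:(2n-1)$ and geometrically spaced rates. It raises the threshold of [1] by the factor $n^2$, and it covers non-quadratic strongly convex costs and mixed populations of bidders. Within this family of designs, we show that the spread of the rates must grow exponentially in $\sqrt{\rho/c}$.

Several tools are borrowed. Our filters have the form used in [9]. Deriving passivity from stability in all passive environments follows Colgate and Hogan [10]. The convergence proof combines a velocity estimate of the kind used by Feijer and Paganini [11] with multipliers of Zames–Falb and Popov type [12], [13]. The extremal argument uses a variation in the spirit of Loewner's method [14].

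Section II gives the model and the main theorem. Sections III and IV develop the lower bound and the design. Section V works out an example, and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* We write $\mathrm i$ for the imaginary unit, $w$ for Fourier frequency and $y_+=\max\{y,0\}$. The open right half-plane is $\mathbb C_+$. The symbol $\pi$ always denotes prices. The projection $[h]^+_\eta$ has entries $h_l$ if $h_l>0$ or $\eta_l>0$, and $0$ otherwise.

## II. Problem Formulation and Setup

### A. Grid and Pricing

Consider a connected network with one generator per bus, incidence matrix $C$ and constant demand $d$. The diagonal matrices $M,D,B\succ0$ contain inertias, dampings and line susceptances. Let $L=CBC^T$, and let $H^T$ stack the matrices $\pm BC^TL^\dagger$. The economic dispatch problem is

$$\min_q\ \sum_jJ_j(q_j)\quad\text{s.t.}\quad \mathbf 1^T(q-d)=0,\qquad h:=H^T(q-d)-F\le0, \tag{1}$$

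where $F$ contains the line limits. We assume that (1) is feasible and that each $J_j:\mathbb R\to\mathbb R$ is differentiable and $c$-strongly convex. As in [1], there are no generation capacity limits. The unique solution $q^*$ has multipliers $(\lambda^*,\eta^*)$ satisfying

$$\pi^*:=\nabla J(q^*)=\lambda^*\mathbf 1-H\eta^*,\qquad \eta^*\ge0,\qquad \eta^{*T}h^*=0. \tag{2}$$

The line angle differences $\theta\in\operatorname{range}C^T$, frequencies $\omega$ and prices $\pi$ evolve as in [1]:

$$\begin{aligned}
\dot\theta&=C^T\omega, & M\dot\omega&=q-d-D\omega-CB\theta,\\
\tau^\lambda\dot\lambda&=-\mathbf 1^T(q-d), & T^\eta\dot\eta&=[h]^+_\eta,\\
\pi&=\lambda\mathbf 1-H\eta-\omega.
\end{aligned} \tag{3}$$

Here $\tau^\lambda>0$, $T^\eta\succ0$ is diagonal, and $\eta(0)\ge0$.

### B. Price Bidding

Generator $j$ raises its price bid $\alpha_j$ when its dispatch exceeds its desired output $p_j$:

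$$\tau_j\dot\alpha_j=q_j-p_j,\qquad
p_j=\begin{cases}(\nabla J_j)^{-1}(\alpha_j)&\text{(aligned)},\\ (\nabla J_j)^{-1}(\pi_j)&\text{(misaligned)}.\end{cases} \tag{4}$$

These are the two price bidding strategies of [1]. The market knows neither the strategy nor $\tau_j>0$.

### C. Dispatch Rules

The gap $e_j=\pi_j-\alpha_j$ is the negative gradient of the market Lagrangian of [1] with respect to $q_j$. We consider linear laws driven by this gradient.

**Definition 1.** A *dispatch rule of order $n$* is a real linear system

$$\dot x_j=Ax_j+b\,e_j,\qquad q_j=\gamma^Tx_j+\delta e_j,\qquad x_j\in\mathbb R^n, \tag{5}$$

used at every bus, whose transfer function $K(s)$ has a pole at $s=0$. Its *instantaneous gain* is $\delta=K(\infty)$.

The pole provides integral action, which sustains a nonzero dispatch when bids equal prices. The unregularized and regularized markets of [1] are the rules $K(s)=1/(\tau^qs)$ and $K(s)=1/\rho+1/(\tau^qs)$.

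The loop (3)–(5) is a projected dynamical system on a polyhedron, with a globally Lipschitz field. Such a system has unique solutions on $[0,\infty)$, which depend continuously on the initial state, uniformly on compact time intervals [15, Ch. 2]. The solutions are locally Lipschitz in time. We call an equilibrium *optimal* if $q=q^*$, $\omega=0$, $\alpha=\pi=\pi^*$, and its multipliers satisfy (2).

**Definition 2.** A rule is *$c$-robust* if the following holds for all networks, $c$-strongly convex costs, time constants and bidding strategies described above: every equilibrium is Lyapunov stable, and every trajectory converges to an optimal equilibrium.

**Theorem 1.** *Let $c>0$ and $n\ge1$.*

*(a) Every $c$-robust dispatch rule of order $n$ has $\delta\ge1/(4cn^2)$.*

*(b) For every $\rho\in(0,4cn^2)$, some $c$-robust dispatch rule of order $n$ has $\delta=1/\rho$.*

We make no claim about the boundary case $\rho=4cn^2$.

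## III. Limits of Dispatch Rules

It is convenient to work with $Z=1/K$. This is a nonconstant real rational function of degree at most $n$, with $Z(0)=0$.

### A. A Two-Bus Test

Take two identical buses with inertia $M_0$ and damping $D_0$, joined by a line of susceptance $B_0$. Let $d=0$ and $F>0$. Both generators are misaligned, with cost $cq^2/2$ and time constant $\tau$. The origin is an optimal equilibrium.

Near the origin, the subspace where $\lambda=0$, $\eta=0$ and the two buses have opposite states is invariant. The dynamics on it are linear, with

$$q_1=-Y(s)\pi_1,\qquad \tau s\alpha_1=q_1-\pi_1/c,\qquad Z(s)q_1=\pi_1-\alpha_1,$$

where $Y(s)=M_0s+D_0+2B_0/s$. Up to a constant, their characteristic polynomial is the product of the polynomials $s^2Y(s)$ and $\det(sI-A)K(s)$ with

$$\chi(s)=Z(s)+\frac1{\tau s}+\Big(1+\frac1{c\tau s}\Big)\frac1{Y(s)}. \tag{6}$$

A zero of $\chi$ in $\mathbb C_+$ therefore makes the origin unstable, whatever $\tau^\lambda$ and $T^\eta$ are.

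Define the closed convex set

$$\Omega_c=\{x+\mathrm iy:\ 4cx\ge y_+^2\}.$$

**Definition 3.** A real rational function $Z$ is *$c$-admissible* if it is bounded on $\mathbb C_+$ and $Z(\mathrm iw)\in\Omega_c$ for all $w\ge0$.

The two-bus test forces admissibility (proof in Appendix A).

**Proposition 1.** *If $Z=1/K$ is not $c$-admissible, then $\chi$ has a zero in $\mathbb C_+$ for some $M_0,D_0,B_0,\tau>0$.*

### B. An Extremal Problem

Suppose that a stable function of degree one has $0\le Z(0)=z<z'=Z(\infty)$. Its Nyquist curve for $w>0$ is the upper semicircle $y^2=(x-z)(z'-x)$. On this curve,

$$\sup\frac{y^2}{x}=\big(\sqrt{z'}-\sqrt z\big)^2. \tag{7}$$

The semicircle thus lies in $\Omega_c$ exactly when $\sqrt{z'}-\sqrt z\le2\sqrt c$. For $z=0$ this gives the constant $4c$ of [1]. A chain of $n$ such semicircles reaches $4cn^2$. The next theorem shows that complex poles and overlapping time scales cannot reach further (proof in Appendix B).

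**Theorem 2.** *Every $c$-admissible function of degree at most $n$ satisfies*

$$\sqrt{Z(\infty)}\le\sqrt{Z(0)}+2n\sqrt c .$$

If $Z=1/K$ is admissible, then $0\le Z(\infty)\le4cn^2$, and hence $\delta\ge1/(4cn^2)$. Together with Proposition 1, this proves the following stronger form of Theorem 1(a).

**Corollary 1.** *Suppose that a dispatch rule of order $n$ has $\delta<1/(4cn^2)$. Then, for some $M_0,D_0,B_0,\tau>0$, the optimal equilibrium of the two-bus system has an exponentially growing mode, for every choice of $\tau^\lambda$ and $T^\eta$.*

In particular, a strictly proper rule is not $c$-robust for any $c$, and no rule is $c$-robust for all $c>0$.

## IV. Multi-Stage Market Dynamics

### A. Market Design

Give each generator $n$ virtual dispatch variables. Choose penalties $r_k>0$ with sum $\rho$, and distinct rates $a_k>0$. The market chooses $q_j$ to minimize $-e_jq_j+\frac12\sum_kr_k(q_j-\hat q_{jk})^2$ and updates the virtual variables by gradient descent:

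$$q_j=\frac1\rho\Big(e_j+\sum_kr_k\hat q_{jk}\Big),\qquad \dot{\hat q}_{jk}=a_k(q_j-\hat q_{jk}). \tag{8}$$

This is a rule of order $n$ with $\delta=1/\rho$ and

$$Z(s)=\sum_{k=1}^n\frac{r_ks}{s+a_k}.$$

The case $n=1$ is the regularized market of [1].

### B. Global Convergence

The proof in [1] uses the squared distance to an equilibrium as a Lyapunov function. For $\rho>4c$ this distance can increase. We bound its total increase by a separate estimate on velocities, which rests on the following certificate (proof in Appendix C).

**Theorem 3.** *Let $\beta(s)=\sum_l\Delta_ls/(s+b_l)$ be a finite, possibly empty, sum with $\Delta_l>0$ and distinct $b_l>0$. If, for some $c_0\in(0,c)$,*

$$\big|Z(\mathrm iw)-\overline{\beta(\mathrm iw)}\big|^2\le4c_0\operatorname{Re}Z(\mathrm iw)\qquad\text{for all }w\in\mathbb R, \tag{9}$$

*then the rule (8) is $c$-robust.*

The function $\beta$ appears only in the analysis and adds no states to the market.

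### C. Reaching the Threshold

The semicircles in the extremal chain have diameters $4c,12c,20c,\dots$. This suggests the tuning

$$r_k=\frac{(2k-1)\rho}{n^2},\qquad a_k=a\Lambda^{2k-2},\qquad a>0,\ \Lambda>1. \tag{10}$$

**Proposition 2.** *The tuning (10) admits a certificate (9) with*

$$4c_0=\frac\rho{n^2}\Big(1+\frac{20\Lambda^2}{(\Lambda-1)^3}\Big).$$

The proof is in Appendix D. If $\rho<4cn^2$, then $c_0<c$ for large $\Lambda$, which proves Theorem 1(b). The fixed choice $\Lambda=25$ already covers $\rho\le2cn^2$ for every $n$.

### D. The Cost in Time Scales

With $\Lambda=25$ and $n=\lceil\sqrt{\rho/(2c)}\rceil$, the rates in (10) span a ratio $\exp(O(\sqrt{\rho/c}))$. The order of this exponent cannot be reduced within the family (8).

**Proposition 3.** *If the rule (8) is $c$-robust, then $a_{\max}/a_{\min}\ge\frac14\exp\big(\frac14\sqrt{\rho/c}\big)$.*

*Proof.* Since $\operatorname{Re}Z(\mathrm iw)\le\rho$, Proposition 1 gives

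$$\sum_k\frac{r_ka_k}{w^2+a_k^2}=\frac{\operatorname{Im}Z(\mathrm iw)}w\le\frac{2\sqrt{c\rho}}w\qquad(w>0).$$

Integrate over $[a_{\min}/2,\,2a_{\max}]$. The left side contributes at least $\rho(\arctan2-\arctan\frac12)>\rho/2$. The right side contributes $2\sqrt{c\rho}\,\ln(4a_{\max}/a_{\min})$. ∎

## V. Illustrative Example

We compare two rules with $c=1$ and the same coefficient $\rho=10$.

*One stage.* Let $Z(s)=10s/(s+1)$. In the two-bus system, take $\tau=1$, $M_0=2$, $D_0=0.1$ and $B_0=0.05$. The characteristic polynomial is

$$20s^4+4s^3+5.1s^2+1.2s+0.1 .$$

The first column of its Routh array begins $20,\ 4,\ -0.9$, so the equilibrium is unstable.

*Two stages.* Split the same penalty into $r=(2.5,\,7.5)$, with rates $(1,\,100)$. Take $\beta(s)=\frac{35}9\,s/(s+10)$. Apply identity (17) of Appendix D with $\sigma=(1,-10,100)$ and $\epsilon=(1,-\frac{14}9,3)$. It gives

$$\Gamma_1=1+\tfrac{28}{81}+\tfrac6{101}<1.41,\qquad\Gamma_2=0,\qquad\Gamma_3=3+\tfrac{200}{101}-\tfrac{280}{81}<1.53 .$$

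Thus (9) holds with $4c_0=2.5\times1.53<4$. By Theorem 3, this rule converges globally on every network and for all differentiable $1$-strongly convex costs.

## VI. Conclusion

For linear dispatch rules with integral action that are driven by the price–bid gap, $n$ states per generator raise the regularization threshold from $4c$ to $4cn^2$ and no further. Two buses with quadratic costs already impose this limit. Larger networks, line limits, non-quadratic costs and mixed bidding strategies do not lower it.

The lower bound uses the freedom to choose the network and the bidding speed after the rule is fixed. It does not apply to an operator that knows bounds on these parameters. We also leave open the case of rules that filter prices and bids separately, and that of other pricing laws.

## Appendix

### A. Proof of Proposition 1

By the minimum principle, an admissible function has nonnegative real part on $\mathbb C_+$. We need the following converse.

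**Lemma 1.** *Let $Z$ be real rational and finite at $0$, with $\operatorname{Re}Z\ge0$ on $\mathbb C_+$ away from its poles. Suppose that $Z(\mathrm iw)\in\Omega_c$ for all but finitely many $w>0$. Then $Z$ is $c$-admissible and maps the first quadrant into $\Omega_c$.*

*Proof.* The function is positive real. It therefore has no poles in $\mathbb C_+$, and any pole at $\mathrm iw_0$ with $w_0\in(0,\infty]$ is simple with a positive coefficient. As $w\uparrow w_0$, such a pole gives $\operatorname{Im}Z(\mathrm iw)\to+\infty$ with bounded real part. This is impossible in $\Omega_c$, so $Z$ is bounded and hence admissible.

Since $Z\ge0$ on the positive real axis, $Z$ maps the boundary of the quadrant into $\Omega_c$. Now apply the maximum principle to each closed half-plane containing $\Omega_c$. ∎

Suppose that $\chi$ has no zero in $\mathbb C_+$ for any positive parameters. We show that $Z$ is admissible.

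**Step 1: $Z$ takes no negative real value on $\mathbb C_+$.** Suppose that $Z(s_0)=-1/D_0$ with $s_0\in\mathbb C_+$ and $D_0>0$. As $M_0,B_0\to0$ and $\tau\to\infty$, the function $\chi$ converges uniformly near $s_0$ to the nonconstant function $Z+1/D_0$. Hurwitz's theorem then gives a zero of $\chi$ in $\mathbb C_+$, a contradiction. By the open mapping theorem, $Z$ also has no zeros or poles in $\mathbb C_+$.

**Step 2: Boundary values.** Let $w>0$ with $Z(\mathrm iw)=x+\mathrm iy$ finite. Suppose that $cx-\xi y+\xi^2<0$ for some $\xi>0$. Set $\tau=1/(\xi w)$ and

$$G(s)=\frac{1+1/(c\tau s)}{Z(s)+1/(\tau s)}.$$

The assumption excludes $(x,y)=(0,\xi)$, and

$$\operatorname{Re}G(\mathrm iw)=\frac{cx-\xi y+\xi^2}{c\,(x^2+(y-\xi)^2)}<0 .$$

As $s_0\to\mathrm iw$ within $\mathbb C_+$, the open cone spanned by $s_0$ and $1/s_0$ widens to $\mathbb C_+$. It therefore contains $-G(s_0)$ when $s_0$ is close to $\mathrm iw$. Hence $-G(s_0)=Y(s_0)$ for a small $D_0>0$ and some $M_0,B_0>0$. Then $\chi(s_0)=0$, a contradiction. We conclude that

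$$cx\ge\sup_{\xi>0}(\xi y-\xi^2)=y_+^2/4 .$$

**Step 3: Admissibility.** By Step 1, the principal argument of $Z$ is bounded and harmonic on $\mathbb C_+$. By Step 2 and conjugate symmetry, its boundary values are at most a right angle in modulus, except at finitely many points. The maximum principle for bounded harmonic functions gives $\operatorname{Re}Z\ge0$. Lemma 1 completes the proof. ∎

### B. Proof of Theorem 2

Scale $Z$ so that $4c=1$. We prove $\sqrt{Z(\infty)}\le\sqrt{Z(0)}+n$ by induction on $n$. The case $n=0$ is trivial, and $n=1$ follows from (7).

Let $n\ge2$. Adding a positive constant preserves admissibility, so by continuity we may assume that $z_0:=Z(0)>0$. Let $z_\infty\le\infty$ be the supremum of $Z(\infty)$ over admissible functions of degree at most $n$ with $Z(0)=z_0$. Suppose that

$$\sqrt{z_\infty}>\sqrt{z_0}+n. \tag{11}$$

We show that the supremum is attained, and then improve on the maximizer.

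**Step 1: The supremum is attained.** Take a maximizing sequence $Z_\nu$. By (11) and induction, we may assume that each term has degree exactly $n$. Then $1+Z_\nu$ has $n$ zeros and $n$ poles, all finite and nonzero.

Pass to a subsequence along which all ratios of their moduli converge in $[0,\infty]$ and all their arguments converge. The $2n$ points then split into clusters $k=1,\dots,m$, with positive scales $\sigma_{\nu k}$ satisfying $\sigma_{\nu k}/\sigma_{\nu,k+1}\to0$. Each point of cluster $k$, divided by $\sigma_{\nu k}$, has a finite nonzero limit. Write

$$1+Z_\nu=(1+z_0)\prod_{k=1}^m\Pi_{\nu k},$$

where $\Pi_{\nu k}$ has the zeros and poles of cluster $k$ and $\Pi_{\nu k}(0)=1$. Off a finite set, $\Pi_{\nu k}(\sigma_{\nu k}s)$ converges to a real rational function $\Pi_k(s)$ with $\Pi_k(0)=1$.

We claim that each cluster is balanced, meaning that it has as many zeros as poles. Assume this for the clusters before $k$. At $\sigma_{\nu k}s$ with $s\ne0$, each earlier factor tends to $\Pi_l(\infty)$, and each later factor tends to $1$. Hence, off a finite set, $Z_\nu(\sigma_{\nu k}s)$ converges to

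$$Z^{(k)}(s)=(1+z_0)\,\Pi_1(\infty)\cdots\Pi_{k-1}(\infty)\,\Pi_k(s)-1 .$$

This limit satisfies the hypotheses of Lemma 1, so it is admissible. Thus $1+Z^{(k)}(\infty)$ is finite and nonzero, and cluster $k$ is balanced.

Let $n_k\ge1$ be the number of poles in cluster $k$. Then $\sum_kn_k=n$, $\deg Z^{(k)}\le n_k$, and

$$Z^{(1)}(0)=z_0,\qquad Z^{(k+1)}(0)=Z^{(k)}(\infty),\qquad Z^{(m)}(\infty)=z_\infty .$$

If $m\ge2$, the induction hypothesis applies to each $Z^{(k)}$, and summing the resulting bounds contradicts (11). So $m=1$, and $Z:=Z^{(1)}$ is a maximizer. By induction its degree is exactly $n$.

**Step 2: There is a critical point off the imaginary axis.** Write $Z=N/P$ with $N,P$ coprime and $P$ monic of degree $n$. The roots of $P$ have negative real parts. The polynomial $W=N'P-NP'$ is nonzero and has degree at most $2n-2$. We claim that it has a root $\zeta$ with $\operatorname{Re}\zeta\ne0$.

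A multiple root of $P$ is such a root, so assume that all roots of $P$ are simple. At each root $p$ we have $W(p)\ne0$ and

$$\frac{W'(p)}{W(p)}=\frac{P''(p)}{P'(p)}=\sum_{p'\ne p}\frac2{p-p'},$$

where the sum runs over the other roots of $P$. If $W$ were constant, $P''$ would have $n$ roots, which is impossible for $n\ge2$. Now take $p$ with the largest real part. The right side then has nonnegative real part. If all roots of $W$ were imaginary, the left side $\sum_\zeta1/(p-\zeta)$ would have negative real part. This proves the claim.

**Step 3: An improving variation.** Define

$$v(s)=\frac s{s-\zeta}\quad\text{if }\zeta\in\mathbb R,\qquad v(s)=\frac{-2s\operatorname{Re}\zeta}{(s-\zeta)(s-\bar\zeta)}\quad\text{otherwise}.$$

In both cases $v(0)=0$ and $\operatorname{Re}v(\mathrm iw)>0$ for $0<w<\infty$. Moreover, $vW$ is a real polynomial of degree at most $2n-2$.

For $\varepsilon>0$, put $R=vW+\varepsilon s^nP$. By coprimality, $R=N_1P-NP_1$ for real polynomials with $\deg N_1\le n$ and $\deg P_1\le n-1$. Set

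$$Z_t=\frac{N+tN_1}{P+tP_1}=Z+\frac{tR}{P(P+tP_1)} .$$

For small $t>0$, this function is bounded on $\mathbb C_+$ and has degree at most $n$. It satisfies $Z_t(0)=z_0$ and $Z_t(\infty)=z_\infty+t\varepsilon$. Uniformly on the imaginary axis,

$$Z_t=Z+t\,\big(vZ'+\varepsilon s^n/P\big)+O(t^2).$$

It remains to show that $Z_t$ is admissible. The function $\psi(x+\mathrm iy)=x-y_+^2$ is concave, with Lipschitz gradient. Since $z_0,z_\infty>0$, the contact set $\mathcal K=\{w\ge0:\psi(Z(\mathrm iw))=0\}$ is a compact, possibly empty, subset of $(0,\infty)$.

Fix $w\in\mathcal K$ and let $\kappa=1+2\mathrm i\,(\operatorname{Im}Z(\mathrm iw))_+$. The differential of $\psi$ at $Z(\mathrm iw)$ is $z\mapsto\operatorname{Re}(\kappa z)$. For $s$ in the first quadrant, concavity and Lemma 1 give

$$\operatorname{Re}\big[\kappa\,(Z(s)-Z(\mathrm iw))\big]\ge\psi(Z(s))\ge0 .$$

The leading Taylor term of $\kappa(Z(s)-Z(\mathrm iw))$ at $\mathrm iw$ thus has nonnegative real part on a whole half-plane of directions. It must therefore be linear, with $\kappa Z'(\mathrm iw)>0$. Hence $\operatorname{Re}(\kappa vZ')>0$ on $\mathcal K$.

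By compactness, we can fix $\varepsilon$ so small that $\frac{d}{dt}\psi(Z_t(\mathrm iw))\big|_{t=0}$ is bounded below by a positive constant on a neighborhood of $\mathcal K$. Outside this neighborhood, $\psi(Z(\mathrm iw))$ is bounded below by a positive constant. So $\psi(Z_t(\mathrm iw))\ge0$ for all $w\ge0$ when $t>0$ is small. Then $Z_t$ is admissible with $Z_t(\infty)>z_\infty$, a contradiction. ∎

### C. Proof of Theorem 3

Fix $c_1\in(c_0,c)$ and put $y_{jk}=q_j-\hat q_{jk}$. By (8),

$$e_j=\sum_kr_ky_{jk},\qquad\dot y_{jk}=\dot q_j-a_ky_{jk}. \tag{12}$$

Identities involving derivatives hold almost everywhere. The symbols $\varepsilon,\kappa_1$ denote positive constants independent of the trajectory. The symbol $E_0$ denotes a finite bound that depends on the initial state but not on the horizon $T$, and that tends to zero as the initial state approaches a given optimal equilibrium. All three may change from line to line.

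Steps 1 and 2 show that $\dot y$ is square integrable. Steps 3 and 4 deduce stability and convergence.

**Step 1: Each generator satisfies**

$$\int_0^T\dot\pi_j\dot q_j\,dt\ge\varepsilon\int_0^T\|\dot y_j\|^2dt-E_0. \tag{13}$$

We drop the index $j$. For an aligned generator, (4) and (12) give

$$\dot\pi\dot q=\frac12\frac d{dt}\Big(\tau\dot\alpha^2+\sum_kr_ka_ky_k^2\Big)+\dot\alpha\dot p+\sum_kr_k\dot y_k^2 .$$

Monotonicity gives $\dot\alpha\dot p\ge0$, and (13) follows.

Now consider a misaligned generator. On $[0,T]$, the signals $P=\dot\pi$, $U=\dot p$, $Q=\dot q$ and $X=\dot\alpha$ satisfy

$$\tau\dot X=Q-U,\qquad\dot y_k=Q-a_ky_k,\qquad P=X+\sum_kr_k(Q-a_ky_k).$$

The last equation determines $Q$, so this is a linear system with state $(X,y)$ and input $(P,U)$.

*Extension in time.* The system is controllable, as one sees by taking $(Q,U)$ as the input and recalling that the $a_k$ are distinct. It is also exponentially stable. Indeed, when $P=U=0$, the function $\frac12(\tau X^2+\sum_kr_ka_ky_k^2)$ has derivative $-\sum_kr_k\dot y_k^2$. Moreover, $\dot y\equiv0$ forces $X$, then $Q$, then $y$ to vanish.

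On $[-1,0]$, choose an input that steers the system from zero to $(X(0),y(0))$ and depends linearly on that state. Set the input to zero outside $[-1,T]$. All signals are then square integrable on $\mathbb R$. We denote their unitary Fourier transforms by the same letters. With $\xi=1/(\tau w)$, and with $Z$ and $\beta$ evaluated at $\mathrm iw$,

$$P=(Z-\mathrm i\xi)Q+\mathrm i\xi U,\qquad\int\operatorname{Re}Z\,|Q|^2dw=\sum_kr_k\int\dot y_k^2\,dt .$$

*A frequency inequality.* Define

$$g(s)=\frac1{1-\tau s\beta(s)},\qquad\Phi=P-c_1U,\qquad S=\overline{g(\mathrm iw)}\,U .$$

Since $w\operatorname{Im}\beta\ge0$, the function $g$ has no imaginary poles. Using $\mathrm i\xi/g=\mathrm i\xi+\beta$, direct expansion gives

$$\operatorname{Re}(P\bar Q)-\operatorname{Re}(g\Phi\bar U)=\operatorname{Re}Z\,|Q|^2-\operatorname{Re}\big[(Z+\beta)Q\bar S\big]+\big(c_1+\operatorname{Re}\beta+c_1\tau w\operatorname{Im}\beta\big)|S|^2 .$$

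By (9),

$$|Z+\beta|^2=|Z-\bar\beta|^2+4\operatorname{Re}Z\operatorname{Re}\beta\le4(c_0+\operatorname{Re}\beta)\operatorname{Re}Z .$$

Drop the term containing $w\operatorname{Im}\beta$ and minimize over $S$. Since $0\le\operatorname{Re}\beta\le\beta(\infty)$, we obtain

$$\operatorname{Re}(P\bar Q)\ge\operatorname{Re}(g\Phi\bar U)+\frac{c_1-c_0}{c_1+\beta(\infty)}\operatorname{Re}Z\,|Q|^2. \tag{14}$$

Integrate over $w$ and apply Parseval's identity. Because $P$ vanishes outside $[-1,T]$, inequality (13) will follow from

$$\int\operatorname{Re}(g\Phi\bar U)\,dw\ge-E_0. \tag{15}$$

*Proof of (15).* The map $f(p)=\nabla J(p)-c_1p$ is an increasing homeomorphism of $\mathbb R$. On $[0,T]$ we have $\Phi=\dot\phi$, where $\phi=f(p)$. If $\beta=0$, then $g=1$, and (15) follows from $\dot\phi\dot p\ge0$.

Otherwise, order the rates of $\beta$ as $b_1<\dots<b_m$. The function

$$\frac1{g(s)}=1-\tau s^2\sum_l\frac{\Delta_l}{s+b_l}$$

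has $m+1$ zeros. It changes sign from negative to positive on each interval $(-b_{l+1},-b_l)$ and on $(-b_1,0)$. It changes sign from positive to negative on $(0,\infty)$. So all its zeros $s_l$ are real and simple, and $s_l\,(1/g)'(s_l)<0$. As $g(\infty)=0$, partial fractions express $g$ as a positive combination of terms $1/(1\pm t_0s)$ with $t_0>0$.

Let $\mathcal L$ be the causal filter $1/(1+t_0s)$. The two types of term contribute $\int U\,\mathcal L\Phi\,dt$ and $\int\Phi\,\mathcal LU\,dt$ to (15). To bound the latter, put $v=p-t_0\mathcal LU$ on $[0,T]$. Then $\dot v=\mathcal LU=(p-v)/t_0$. The function $W=\int_p^v(f(x)-\phi)\,dx$ is nonnegative, and

$$\dot W=(f(v)-f(p))\,\dot v+(p-v)\,\dot\phi\le t_0\,\Phi\,\mathcal LU .$$

Thus $\int_0^T\Phi\,\mathcal LU\,dt\ge-W(0)/t_0\ge-E_0$. The interval $[-1,0]$ also contributes at least $-E_0$, and the integrand vanishes elsewhere. Exchanging $(p,U,f)$ with $(\phi,\Phi,f^{-1})$ bounds the other type of term. This proves (15), and hence (13).

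**Step 2: The grid and prices satisfy $\int_0^T\dot\pi^T\dot q\,dt\le E_0$.** Differentiating (3) gives

$$\dot\pi^T\dot q=-\frac12\frac d{dt}\big(\tau^\lambda\dot\lambda^2+\dot\omega^TM\dot\omega+\omega^TL\omega\big)-\dot\omega^TD\dot\omega-\dot\eta^T\dot h .$$

It suffices to show that $\int_0^T\dot\eta_l\dot h_l\,dt\ge-E_0$ for each $l$. The integrand vanishes almost everywhere on $\{\eta_l=0\}$. Each component $(t_1,t_2)$ of $\{t\in(0,T):\eta_l>0\}$ contributes

$$\frac{h_l(t_2)^2-h_l(t_1)^2}{2T^\eta_{ll}} .$$

If $t_1>0$, then $\eta_l(t_1)=0$, and also $h_l(t_1)=0$. Indeed, $h_l(t_1)<0$ would keep $\eta_l$ at zero just after $t_1$, while $h_l(t_1)>0$ would make $\eta_l$ negative just before $t_1$. These components therefore contribute nonnegative amounts.

A component with $t_1=0$ contributes at least $-h_l(0)^2/(2T^\eta_{ll})$, which is independent of $T$. If $h_l^*=0$, this bound tends to zero as the initial state approaches an optimal equilibrium. If $h_l^*<0$, then $\eta_l^*=0$. For nearby initial states, continuous dependence makes $h_l$ uniformly close to $h_l^*$ on $[0,1]$. So $t_2<1$, and the contribution again tends to zero.

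Summing (13) over the generators now gives

$$\int_0^\infty\|\dot y\|^2dt\le E_0. \tag{16}$$

**Step 3: Boundedness and Lyapunov stability.** Any multipliers in (2) define an optimal equilibrium, with $\hat q_{jk}^*=q_j^*$ and $\theta^*=C^TL^\dagger(q^*-d)$. Fix an optimal equilibrium, denote deviations from it by tildes, and let

$$2V=\tau^\lambda\tilde\lambda^2+\tilde\eta^TT^\eta\tilde\eta+\omega^TM\omega+\tilde\theta^TB\tilde\theta+\sum_j\Big(\tau_j\tilde\alpha_j^2+\sum_k\frac{r_k}{a_k}(\hat q_{jk}-q_j^*)^2\Big).$$

The definition of the projection and (2) give $\tilde\eta^T[h]^+_\eta\le\tilde\eta^Th\le\tilde\eta^TH^T\tilde q$. The first four terms therefore contribute at most $-\tilde\pi^T\tilde q-\omega^TD\omega$ to $\dot V$. By (12), generator $j$ contributes $\tilde\pi_j\tilde q_j-\tilde\alpha_j\tilde p_j-\sum_kr_ky_{jk}^2$.

For both bidding strategies, strong convexity yields

$$\tilde\alpha_j\tilde p_j\ge c\tilde p_j^2-|e_j\tilde p_j|\ge(c-c_1)\tilde p_j^2-\frac{e_j^2}{4c_1}.$$

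Consequently,

$$\dot V\le-\omega^TD\omega-(c-c_1)\|\tilde p\|^2-\sum_j\mathcal Q(y_j),\qquad\mathcal Q(z):=\sum_kr_kz_k^2-\frac{(\sum_kr_kz_k)^2}{4c_1}.$$

The form $\mathcal Q$ may be indefinite, but it is positive at $z^0=(1/a_k)_k$. To see this, note that $\operatorname{Im}Z$ and $\operatorname{Im}\beta$ never have opposite signs, so (9) implies $(\operatorname{Im}Z)^2\le4c_0\operatorname{Re}Z$. Dividing by $w^2$ and letting $w\to0$ gives

$$\Big(\sum_k\frac{r_k}{a_k}\Big)^2\le4c_0\sum_k\frac{r_k}{a_k^2}.$$

Since $c_0<c_1$, we get $\mathcal Q(z^0)>0$.

By (12), $y_j=\dot q_jz^0-(\dot y_{jk}/a_k)_k$. Young's inequality then gives $\mathcal Q(y_j)\ge\varepsilon\|y_j\|^2-\kappa_1\|\dot y_j\|^2$. Hence

$$\dot V\le-\varepsilon\big(\|\omega\|^2+\|\tilde p\|^2+\|y\|^2\big)+\kappa_1\|\dot y\|^2 .$$

By (16), $V(t)\le V(0)+E_0$. So trajectories are bounded and every optimal equilibrium is Lyapunov stable. The same inequality shows that $\omega$, $\tilde p$ and $y$ are square integrable. Finally, $V(t)+\kappa_1\int_t^\infty\|\dot y\|^2$ is nonincreasing, so $V(t)$ has a limit.

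**Step 4: Convergence.** Along a bounded trajectory, $\omega$, $\tilde p$ and $y$ are Lipschitz in time. Being square integrable, they tend to zero, and so does $e$. One of $\alpha_j,\pi_j$ equals $\nabla J_j(p_j)$, so both tend to $\pi_j^*$.

The derivatives $\dot\alpha$ and $\dot\omega$ are uniformly continuous, so they tend to zero by Barbalat's lemma. Therefore $q\to q^*$, $\hat q_{jk}\to q_j^*$ and $CB\theta\to q^*-d$. If $h_l^*<0$, then $\eta_l$ is eventually zero.

Every limit point of the trajectory is thus an optimal equilibrium. Use one of them to define $V$. Then $V$ has a limit and tends to zero along a subsequence, so the trajectory converges to that point. Applied to constant trajectories, this also shows that every equilibrium is optimal. ∎

### D. Proof of Proposition 2

**Step 1: An identity.** Let $\epsilon_m,\sigma_m$ be real, with $\sigma_m+\sigma_l\ne0$ for all $m,l$. Put $\varphi_m=\mathrm iw/(\mathrm iw+\sigma_m)$ and $u_m=\operatorname{Re}\varphi_m=w^2/(w^2+\sigma_m^2)$. Direct calculation gives

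$$\operatorname{Re}(\varphi_m\bar\varphi_l)=\frac{\sigma_mu_m+\sigma_lu_l}{\sigma_m+\sigma_l}.$$

Hence

$$\Big|\sum_m\epsilon_m\varphi_m\Big|^2=\sum_m\epsilon_m\Gamma_mu_m,\qquad\Gamma_m:=\sum_l\frac{2\epsilon_l\sigma_m}{\sigma_m+\sigma_l}. \tag{17}$$

**Step 2: The certificate.** Let $N=2n-1$. For $1\le m\le N$, set $\sigma_m=a(-\Lambda)^{m-1}$ and $\epsilon_m=(-1)^{m-1}m$. Set $\epsilon_m=0$ for all other $m$. Choose

$$\beta(s)=\frac\rho{n^2}\sum_{l=1}^{n-1}\frac{2l\,s}{s+a\Lambda^{2l-1}} .$$

Conjugating $\varphi_m$ reverses the sign of $\sigma_m$. On the imaginary axis, therefore,

$$Z-\bar\beta=\frac\rho{n^2}\sum_m\epsilon_m\varphi_m,\qquad\operatorname{Re}Z=\frac\rho{n^2}\,X,\qquad X:=\sum_{m\text{ odd}}mu_m .$$

The sum $\epsilon_m+2\sum_{l<m}\epsilon_l$ equals $1$ for odd $m$ and $0$ for even $m$. Consequently,

$$\Gamma_m=\mathbf 1_{\{m\text{ odd}\}}+2\sum_{j\ge1}\frac{\epsilon_{m+j}-\epsilon_{m-j}}{1+(-\Lambda)^j}.$$

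The first term contributes exactly $X$ to (17).

**Step 3: The remainder.** If $m+j\le N$, then $|\epsilon_{m+j}-\epsilon_{m-j}|\le2j$. Otherwise this difference is at most $m$, and for each $j$ this case occurs for at most $j$ values of $m$.

The sequence $u_m$ is nonincreasing. Comparing each even term with the preceding odd term gives $\sum_mmu_m\le3X$. Also $X\ge\lceil m/2\rceil^2u_m$, so $m^2u_m\le4X$. The remainder in (17) is therefore at most

$$\sum_{j\ge1}\frac{2\,(6jX+4jX)}{\Lambda^j-1}\le\frac{20X}{\Lambda-1}\sum_{j\ge1}j\Lambda^{1-j}=\frac{20\Lambda^2}{(\Lambda-1)^3}\,X .$$

Multiplying (17) by $(\rho/n^2)^2$ gives (9) with the stated $c_0$. ∎

## References

[1] P. You, Y. Jiang, E. Yeung, D. F. Gayme, and E. Mallada, "On the stability, economic efficiency and incentive compatibility of electricity market dynamics," arXiv:2112.05811, 2021.

[2] F. L. Alvarado, J. Meng, C. L. DeMarco, and W. S. Mota, "Stability analysis of interconnected power systems coupled with market dynamics," *IEEE Trans. Power Syst.*, vol. 16, no. 4, 2001.

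[3] A. Jokić, M. Lazar, and P. P. J. van den Bosch, "Real-time control of power systems using nodal prices," *Int. J. Electr. Power Energy Syst.*, vol. 31, no. 9, 2009.

[4] T. Stegink, C. De Persis, and A. van der Schaft, "A unifying energy-based approach to stability of power grids with market dynamics," *IEEE Trans. Autom. Control*, vol. 62, no. 6, 2017.

[5] T. Stegink, A. Cherukuri, C. De Persis, A. van der Schaft, and J. Cortés, "Frequency-driven market mechanisms for optimal dispatch in power networks," arXiv:1801.00137.

[6] X. Liu and V. Dvorkin, "Online electricity pricing from frequency measurements," arXiv:2604.09931, 2026.

[7] P. You, Y. Liu, and E. Mallada, "A function-centric analysis of saddle flow dynamics: Stability and algorithm design," arXiv:2409.05290.

[8] J. T. Wen and M. Arcak, "A unifying passivity framework for network flow control," *IEEE Trans. Autom. Control*, vol. 49, no. 2, 2004.

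[9] S. Yamashita, T. Hatanaka, J. Yamauchi, and M. Fujita, "Passivity-based generalization of primal-dual dynamics for non-strictly convex cost functions," arXiv:1811.08640.

[10] J. E. Colgate and N. Hogan, "Robust control of dynamically interacting systems," *Int. J. Control*, vol. 48, no. 1, 1988.

[11] D. Feijer and F. Paganini, "Stability of primal-dual gradient dynamics and applications to network optimization," *Automatica*, vol. 46, no. 12, 2010.

[12] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, no. 1, 1968.

[13] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, no. 6, 1997.

[14] P. L. Duren, *Univalent Functions*. Springer, 1983.

[15] A. Nagurney and D. Zhang, *Projected Dynamical Systems and Variational Inequalities with Applications*. Kluwer, 1996.
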